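# Distinct Values and Compact Representations of Multiterminal Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassin proved that the $O(n^4)$ two-commodity maxflow problems on an undirected network have at most $\binom n2$ distinct values. We determine the corresponding order of growth for every fixed demand graph. Let the demand graph have $h$ nodes, none isolated, and $\kappa$ components. The maximum number of distinct values is $\Theta(n^{h-\kappa})$ if the graph is complete bipartite or consists of two disjoint edges, and $\Theta(n^h)$ otherwise. For networks with $n$ terminals and any number of other nodes, all the values can be stored in $O(n^{h-\kappa})$ words if no node of the demand graph lies in three maximal stable sets. Otherwise $\Omega(n^h)$ bits are needed in the worst case. In particular, three commodities can give $\Omega(n^6)$ values and require $\Omega(n^6)$ bits. We also disprove Hassin's conjecture that his bound is attained whenever distinct cuts have distinct capacities, and prove it to within a factor $2+o(1)$ for connected networks.

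*Key words.* Networks, multicommodity flow, multiterminal problem, solution basis.

## 1. Introduction

Gomory and Hu (1961) represented all the maximum flow values of an undirected network by a tree with $n-1$ edges. Hassin (1988) explained this saving by a rank argument and extended it to cuts that separate $k$ given pairs. These cuts have $O(n^k)$ optimal values, although there are $\Theta(n^{2k})$ problems. By the theorem of Hu (1963), the case $k=2$ also covers two-commodity flows.

Later work on such savings concerned cut problems and other discrete problems (Hassin 1990, Hartvigsen 2001, Einstein and Hassin 2005). Chitnis, Kamma and Krauthgamer (2016) gave tight bounds for group cuts, multiway cuts and multicuts, and a storage lower bound for cuts separating two nodes from a third. These results do not cover flows with three commodities, where the maximum flow need not equal a minimum cut.

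In this paper we treat the maximum multicommodity flow problem in undirected networks for every fixed demand graph. We ask how many distinct values it can have as the terminals vary, and how much space is needed to store them. Each question has only two possible answers: the saving is either that of Hassin's bound or at most a constant factor (logarithmic, in the case of space).

The dividing lines are different for the two questions. The number of values is reduced only in the cases covered by the theorems of Ford and Fulkerson (1956) and of Hu. Space is reduced exactly for the larger class of demand graphs studied by Karzanov and Lomonosov (1978). Three commodities lie outside both classes, so they have no analogue of the Gomory–Hu tree. Our lower bounds on space use nonterminal nodes.

Krauthgamer and Mosenzon (2023) showed that a network preserving *all demand vectors* on a fixed terminal set may have to be arbitrarily large. Our question is different: the demand graph is fixed and its position among $n$ terminals varies.

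The main theorems are stated in §2 and proved in §§3 and 4. In §5 we settle the conjecture on two commodities with which Hassin's paper ends.

## 2. Multiterminal flow problems

A *network* is an undirected graph with node set $V$, capacities $w\ge0$, and a set $N\subseteq V$ of $n$ *terminals*. Fix a *demand graph* $H$ with node set $T$ and no isolated nodes. Let $h=|T|$, let $\kappa$ be the number of components of $H$, and put $r=h-\kappa$. Constants in $O$ and $\Omega$ depend on $H$ only.

A *placement* is an injection $\tau:T\to N$. Its *value* $\mathrm{val}(\tau)$ is the maximum total flow on paths that join $\tau u$ to $\tau v$ for edges $uv$ of $H$. The function $\mathrm{val}$ is the *table* of the network.

Metrics may have zero distances. A metric $d$ on $V$ is *feasible* for $\tau$ if $d(\tau u,\tau v)\ge1$ for all $uv\in H$. By linear programming duality,

$$\mathrm{val}(\tau)=\min\{w\cdot d \mid d\text{ is feasible for }\tau\}.\tag{2.1}$$

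An *anticlique* is an inclusionwise maximal stable set of $H$.

**THEOREM 2.1.** *Let $\alpha=r$ if $H$ is complete bipartite or consists of two disjoint edges, and let $\alpha=h$ otherwise. Every table has $O(n^\alpha)$ distinct values. For every large $n$, some network with $n$ nodes and $O(n)$ edges has $\Omega(n^\alpha)$ distinct values.*

**THEOREM 2.2.** *Let $\beta=r$ if every node of $H$ lies in at most two anticliques, and let $\beta=h$ otherwise. For all large $n$ the following hold.*

*(i) Every table can be recovered from $O(n^\beta)$ cut capacities or flow values of the network, together with $O(n^\beta\log n)$ bits.*

*(ii) There are $2^{\Omega(n^\beta)}$ networks with the same $n$ terminals and pairwise different tables. They have $O(n^\beta)$ nodes and integer capacities bounded by a polynomial in $n$. Hence any representation of tables needs $\Omega(n^\beta)$ bits in the worst case.*

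*(iii) There is a table such that every network with this table has $\Omega(n^\beta)$ edges, even if arbitrary real capacities are allowed.*

Some cases are listed in Table 1.

**TABLE 1**

| Demand graph | $h$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| one edge | 2 | 1 | 1 |
| two disjoint edges | 4 | 2 | 2 |
| triangle | 3 | 3 | 2 |
| an edge and a disjoint two-edge path | 5 | 5 | 3 |
| five-cycle | 5 | 5 | 4 |
| an edge and a disjoint triangle | 5 | 5 | 5 |
| $k\ge3$ disjoint edges | $2k$ | $2k$ | $2k$ |

## 3. Upper bounds

We use the following result of Hassin (1988, Theorems 2.3 and 3.4, Corollary 3.5).

**THEOREM 3.1.** *Assign arbitrary costs to the bipartitions of $N$. For a nonempty set $D$ of at most $k$ pairs that some bipartition separates, let $\lambda(D)$ be the least cost of such a bipartition. Then $\lambda$ has at most $\sum_{m=1}^k\binom{n-1}m$ values. It can be recovered from a maximum solution basis, which is a list of at most that many sets $D$ with their values.*

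We take the cost of a bipartition of $N$ to be the least capacity of a cut of the network that induces it. Let $D$ be a bipartite set of edges of $H$. A cut separates all the pairs of $\tau D$ if and only if it separates those of a spanning forest, and such a forest has at most $r$ edges. So Theorem 3.1 with $k=r$ covers all the numbers $\lambda(\tau D)$.

The next lemma is the dual form of a theorem of Karzanov and Lomonosov (1978); see Schrijver (2003, Chapter 73). We include a proof, which uses the retraction of Dress (1984) and the geometric view of Hirai (2009).

Let $P$ be the set of $\phi\in\mathbb R^T$ with $\phi_u+\phi_v\ge0$ for all $uv\in H$. For an anticlique $A$, let $\phi^A\in P$ equal $-1$ on $A$ and $+1$ elsewhere.

**LEMMA 3.2.** *Suppose that every node of $H$ lies in at most two anticliques. For every feasible metric $d$ there is a feasible metric $d'\le d$ that is a nonnegative combination of cut metrics.*

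PROOF. Define $R:P\to P$ by replacing $\phi_v$, for each $v$ in turn, with $\max_{uv\in H}(-\phi_u)$. The map $R$ is piecewise linear, increases no coordinate, and is nonexpansive in the maximum norm. Once $\phi_u+\phi_v=0$ on an edge, neither coordinate changes again. Hence every $\phi\in R(P)$ satisfies

$$\phi_v=\max_{uv\in H}(-\phi_u)\qquad(v\in T).\tag{3.1}$$

Fix such a $\phi$. For $\theta>0$ let $S_\theta=\{v\mid\phi_v\le-\theta\}$ and $S'_\theta=\{v\mid\phi_v\ge\theta\}$. The set $S_\theta$ is stable. By (3.1), $S'_\theta$ is its set of neighbors, and $S_\theta$ contains every node all of whose neighbors are in $S'_\theta$.

If $S_\theta\ne\emptyset$, let $\mathcal A_\theta$ consist of the one or two anticliques containing it. Then $S'_\theta$ is the complement of their union and $S_\theta$ is their intersection. Thus $1_{S'_\theta}-1_{S_\theta}$ is the average of $\phi^A$ over $A\in\mathcal A_\theta$. The family $\mathcal A_\theta$ can only grow with $\theta$. Integration over $\theta$ gives

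$$\phi=\sum_A x_A(\phi)\,\phi^A,$$

where $x(\phi)\ge0$ is supported on at most one anticlique or on two intersecting ones.

Applied to $\mu\phi^A+\nu\phi^B$, with $A\cap B\neq\emptyset$ and $\mu\ge\nu\ge0$, this construction returns the coefficients $\mu$ and $\nu$. Indeed, $S_\theta=A$ for $\theta\le\mu-\nu$, and $S_\theta=A\cap B$ for $\mu-\nu<\theta\le\mu+\nu$. On each of these cones, and on each ray spanned by one $\phi^A$,

$$\|x(\phi)-x(\psi)\|_1=\|\phi-\psi\|_\infty .$$

For a cone, this is seen from one coordinate in $A\cap B$ and one in $A\setminus B$. The image of a segment under $R$ divides into finitely many pieces, each in one cone or ray. Therefore $\|x(R\phi)-x(R\psi)\|_1\le\|\phi-\psi\|_\infty$ on $P$.

For $y\in V$ let $\phi(y)=(d(y,\tau v)-\tfrac12)_{v\in T}\in P$, and set

$$d'(y,z)=\|x(R\phi(y))-x(R\phi(z))\|_1 .$$

Then $d'\le d$, and $d'$ is an $\ell_1$ metric, so it is a nonnegative combination of cut metrics. If $uv\in H$, coordinate $u$ of $R\phi(\tau u)$ is at most $-\frac12$. Coordinate $v$ of $R\phi(\tau v)$ is also at most $-\frac12$, so its coordinate $u$ is at least $\frac12$. Hence $d'(\tau u,\tau v)\ge1$. ∎

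**COROLLARY 3.3.** *The upper bound of Theorem 2.1 and part (i) of Theorem 2.2 hold.*

PROOF. Both are trivial when the exponent is $h$. If $H$ is complete bipartite or consists of two disjoint edges, then $\mathrm{val}(\tau)=\lambda(\tau H)$, by the theorem of Ford and Fulkerson or that of Hu. Theorem 3.1 gives $O(n^r)$ values.

Suppose that every node lies in at most two anticliques. By (2.1) and Lemma 3.2,

$$\mathrm{val}(\tau)=\min\Big\{\sum_D y_D\lambda(\tau D)\ \Big|\ y\ge0,\ \sum_{D\ni e}y_D\ge1\text{ for all }e\in H\Big\},$$

where $D$ ranges over the nonempty bipartite edge sets of $H$. A maximum solution basis for $k=r$ therefore determines the table. ∎

## 4. Lower bounds

We start from a network of constant size with a unique optimal length function, and let the terminals slide along long paths. We then attach small gadgets whose optimal positions compute Boolean functions of the placement.

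Paths with increasing capacities were used for cuts by Chitnis, Kamma and Krauthgamer (2016). Linear independence was used for lower bounds on space by Krauthgamer and Rika (2013). Our way of passing information between opposite edges of a four-cycle follows the orbits of Karzanov (1998).

A *pattern* is a finite set $W\supseteq T$ with a metric $d^*$ such that $d^*(u,v)\ge1$ for $uv\in H$. A sequence of distinct nodes is a *tight path* if its ends are adjacent in $H$ and its $d^*$-length is 1. Deleting inner nodes from a tight path leaves a tight path. Let $\Gamma$ be the graph on $W$ whose edges are the pairs lying on a common tight path.

**LEMMA 4.1.** *Let $pq\in\Gamma$ have $d^*(p,q)>0$. There are a rational metric $d_0$ on $W$ and positive integer capacities $w_0$ on $\Gamma$ with the following properties.*

*(i) $d_0(u,v)\ge1$ for $uv\in H$, every tight path has $d_0$-length 1, and $d_0(p,q)>0$.*

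*(ii) Suppose that lengths $\ell\ge0$ on $\Gamma$ give length at least 1 to every path whose ends are adjacent in $H$. Then*

$$w_0\cdot\ell\ \ge\ w_0\cdot d_0+\max_{e\in\Gamma}|\ell(e)-d_0(e)| .$$

PROOF. The functions $\ell$ in (ii) form a rational polyhedron $Q$ whose recession cone is the nonnegative orthant. Those giving every tight path length 1 form a bounded face that contains $d^*$. Choose a vertex $\ell_0$ of this face with $\ell_0(pq)>0$. Let $d_0$ be its shortest path metric, truncated at 1. Tight paths are shortest paths, so $d_0=\ell_0$ on $\Gamma$, and (i) holds.

The vertex $\ell_0$ is the unique minimizer over $Q$ of some positive integer vector. A large multiple of that vector satisfies (ii), as one checks on the finitely many vertices and extreme rays of $Q$. ∎

Consider a network with $V\supseteq W$ and a map $\pi:V\to W$ that fixes $W$. We call $\pi x$ the *label* of $x$ and put $d_\pi(x,y)=d_0(\pi x,\pi y)$. For a metric $d$ on $V$, let $\Delta(d)$ be the largest of the numbers $|d(e)-d_0(e)|$, $e\in\Gamma$, and $d(x,\pi x)$, $x\in V$. If the labels of $x$ and $y$ are equal or adjacent in $\Gamma$, then

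$$d(x,y)\ge d_\pi(x,y)-3\Delta(d).\tag{4.1}$$

A placement $\tau$ *forces* $\pi$ if $d_\pi$ is feasible for $\tau$ and every feasible $d$ satisfies

$$w\cdot d\ge w\cdot d_\pi+\Delta(d).$$

In this case $\mathrm{val}(\tau)=w\cdot d_\pi$.

A *system of routes* consists of an ordering of $T$, a set $U\subseteq T$, and for each $v\in U$ a tight path $(v,y_v,u_v)$ with $y_v\notin T$. For each $v\in U$ we require one of the following:

- $u_v\in U$ and its route is the reverse of the route of $v$. We then call $v$ and $u_v$ *mates*.
- $u_v$ precedes $v$ in the ordering.

**LEMMA 4.2.** *Fix a system of routes and positive integers $m$ and $g_v$, $v\in U$. There is a network on $W$ and new nodes $v_1,\dots,v_m$, $v\in U$, with $O(m)$ edges and integer capacities $O(m\sum g_v)$, that has the following property. For $j\in\{1,\dots,m\}^U$, let $\tau_j$ send each $v\in U$ to $v_{j_v}$ and fix the rest of $T$. Then $\tau_j$ forces*

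$$\pi v_i=\begin{cases}v,& i\le j_v,\\ y_v,& i>j_v,\end{cases}$$

*and $\mathrm{val}(\tau_j)=C+\sum_{v\in U}g_v\,j_v\,d_0(v,y_v)$, where $C$ does not depend on $j$.*

PROOF. 1. We first build a network $G_1$ with one new node $v'$ for each $v\in U$. Take $\Gamma$ with capacities $w_0$, and let $|w_0|$ be their sum. Add edges $vv'$ and $v'y_v$ of capacity $K_v$. If $v$ has no mate, also add an edge $y_vu_v$ of capacity $K_v$.

Choose the integers $K_v$, equal on mates, so that

$$K_v\ \ge\ |w_0|+2+\sum\{K_x\mid x\in U\text{ has no mate and }u_x=v\}.\tag{4.2}$$

This can be done by treating the nodes without mates in reverse order, and the mates last. We claim that the placement $v\mapsto v'$ forces $\pi v'=v$.

Let $d$ be feasible. Put $\eta_v=d(v,v')$ for $v\in U$, put $\eta_x=0$ for the other $x\in W$, and let $\eta=\sum_x\eta_x$. The lengths $d(x,y)+\eta_x+\eta_y$ satisfy the hypothesis of Lemma 4.1(ii). Hence

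$$w_0\cdot d\ \ge\ w_0\cdot d_0+\max_{e\in\Gamma}|d(e)-d_0(e)|-(|w_0|+1)\eta .$$

The edges added for two mates $u,v$ cost at least $K_v(1+\eta_u+\eta_v)$. Those added for a node $v$ without a mate cost at least $K_v(1+\eta_v-\eta_{u_v})$. Under $d_\pi$ the cost is $K_v$ in both cases. Adding these inequalities and using (4.2) proves the claim.

2. Multiply all capacities of $G_1$ by $L=1+3(m+1)\sum g_v$. Replace the two edges at $v'$ by a path $v=v_0,v_1,\dots,v_m,v_{m+1}=y_v$, and give the edge $v_{i-1}v_i$ capacity $LK_v+ig_v$.

Let $d$ be feasible for $\tau_j$. Its restriction to $W$ and the nodes $v_{j_v}$ is feasible in $G_1$; let $\Delta'$ be the value of $\Delta$ for this restriction. By the triangle inequality and step 1, the terms containing $L$ exceed their cost under $d_\pi$ by at least $L\Delta'$.

Let $\rho_v$ be the total $d$-length of the edges of the path of $v$ other than $v_{j_v}v_{j_v+1}$. The remaining terms for this path satisfy

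$$g_v\sum_i i\,d(v_{i-1},v_i)\ \ge\ g_v(j_v+1)\,d(v_{j_v},y_v)+\rho_v\ \ge\ g_v(j_v+1)\big(d_0(v,y_v)-3\Delta'\big)+\rho_v .$$

Under $d_\pi$ they cost $g_v(j_v+1)d_0(v,y_v)$. Therefore $w\cdot d-w\cdot d_\pi\ge\Delta'+\sum\rho_v$. Every node of the path of $v$ is within $\rho_v$ of its label, so the right side is at least $\Delta(d)$. The formula for the value follows. ∎

**COROLLARY 4.3.** *If $d_0(v,y_v)>0$ for all $v\in U$, then some network with $n$ nodes and $O(n)$ edges has $\Omega(n^{|U|})$ distinct values.*

PROOF. Take $m=\lfloor(n-|W|)/h\rfloor$ and add isolated nodes to reach $n$. Let the $g_v$ be successive powers of a large constant multiple of $m$. Then the numbers $\mathrm{val}(\tau_j)$ are all different. ∎

These values are sums of terms that each depend on a single terminal, so they are easy to store. To obtain lower bounds on space we must make the terminals interact.

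Say that $(x,y)$ *controls* $(p,q)$, where $pq\in\Gamma$, if $x,p,q$ lie in this order on a tight path and so do $y,q,p$. We allow $x=p$ and $y=q$. In this case

$$d_0(x,q)=d_0(x,p)+d_0(p,q),\qquad d_0(y,p)=d_0(y,q)+d_0(p,q),$$

and the triangle inequality gives $d_0(x,y)\ge d_0(p,q)$. An unordered pair *reaches* another if a chain of such steps leads from the first to the second.

**LEMMA 4.4.** *Suppose that the pairs $\{v,y_v\}$, $v\in U$, all reach one edge $pq\in\Gamma$ with $d^*(p,q)>0$. Then the conclusion of Corollary 4.3 holds, and parts (ii) and (iii) of Theorem 2.2 hold with exponent $|U|$.*

PROOF. Apply Lemma 4.1 to $pq$. Then $d_0(v,y_v)\ge d_0(p,q)>0$, so Corollary 4.3 applies. Take its network, with all $n$ nodes as terminals.

1. A *gate* is a new node $z$ joined by unit edges to three old nodes. Suppose that $\tau$ forces $\pi$ in the old network. Suppose also that the neighbors of each gate can be numbered $x_1,x_2,x_3$ so that $\pi x_2$ and $\pi x_3$ are equal or adjacent in $\Gamma$, and

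$$d_\pi(x_2,x_3)=d_\pi(x_2,x_1)+d_\pi(x_1,x_3).$$

Put $\pi z=\pi x_1$. Under $d_\pi$ the gate costs $d_\pi(x_2,x_3)$. Under any feasible $d$, by (4.1), it costs at least

$$d(z,x_1)+d(x_2,x_3)\ \ge\ d(z,x_1)+d_\pi(x_2,x_3)-3\Delta,$$

where $\Delta$ refers to the old nodes. Also $d(z,\pi z)\le d(z,x_1)+\Delta$. So if we add $t$ gates and multiply the old capacities by $3t+1$, then $\tau$ forces the extended $\pi$. The numbering of the neighbors may depend on $\tau$; the network does not.

2. We use two kinds of gate. Let $(x,y)$ control $(p',q')$, and let $z_1$ have label $x$ or $y$. A gate joined to $z_1,p',q'$ gets label $p'$ in the first case and $q'$ in the second. Next, let $z_1$ and $z_2$ have labels in $\{p,q\}$. A gate joined to $z_1,z_2,p$ gets label $q$ if both have label $q$, and gets $p$ otherwise.

For each $i\in\{2,\dots,m\}^U$, use gates of the first kind to carry the label of each node $v_{i_v}$ along its chain to $\{p,q\}$. Combine the results by gates of the second kind into one node $z_i$. Under $\tau_j$, this node has label $q$ exactly when

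$$\prod_{v\in U}\chi_v(i_v,j_v)=1 .$$

Here $\chi_v$ is the indicator either of $i_v\le j_v$ or of $i_v>j_v$, and the choice depends only on $v$. All the gates can be added in a constant number of rounds. The network therefore has $O(m^{|U|})$ nodes and polynomially bounded integer capacities.

3. Multiply all capacities by $3(m-1)^{|U|}$, and add an edge $z_ip$ of capacity $\xi_i\in[0,1]$ for each $i$. By (4.1), $d_\pi$ remains optimal. Hence

$$\mathrm{val}_\xi(\tau_j)=\mathrm{val}_0(\tau_j)+d_0(p,q)\sum_i\xi_i\prod_{v\in U}\chi_v(i_v,j_v).$$

Each matrix $\chi_v$, with rows $2,\dots,m$ and columns $1,\dots,m$, has independent rows, and so does their tensor product. The values at the $\tau_j$ are therefore an injective affine function of $\xi$. Taking all $\xi$ with entries 0 and 1 proves (ii).

As $\xi$ ranges over the whole cube, these values fill a convex set of dimension $(m-1)^{|U|}$. For a fixed graph with fewer edges than that, the values are piecewise linear in the capacities, so they lie in finitely many subspaces of smaller dimension. Up to isolated nonterminal nodes there are only finitely many such graphs. They cannot cover the convex set, which proves (iii). ∎

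It remains to find patterns. Two of the three come from the following construction.

Let $Y$ be a graph disjoint from $T$. For each node $y$ of $Y$, let $\phi(y)\in P$ have entries in $[-2,2]$, and suppose that $\|\phi(y)-\phi(y')\|_\infty\le1$ on the edges of $Y$. Give these edges length $\frac18$. Join each $v\in T$ to each $y$ by an edge of length $\frac12+\frac18\phi_v(y)$, and let $d^*$ be the shortest path metric.

To see that this is a pattern, let $uv\in H$. A path from $u$ to $v$ through another node of $T$ has four edges of length at least $\frac14$. A path that enters $Y$ at $y$, takes $k$ steps in $Y$ and leaves at $y'$ has length

$$1+\tfrac18\big(\phi_u(y)+k+\phi_v(y')\big)\ \ge\ 1+\tfrac18\big(\phi_u(y)+\phi_v(y)\big)\ \ge\ 1 .$$

**THEOREM 4.5.** *For every $H$, the lower bounds of Theorems 2.1 and 2.2 hold with exponent $r$.*

PROOF. In each component of $H$, start with one node and repeatedly add a node at distance exactly two from the set chosen so far. The result is an anticlique $A$ such that the edges between $A$ and $T\setminus A$ contain a spanning forest of $H$. Root this forest, let $U$ be its $r$ nonroot nodes, and let $u_v$ be the parent of $v$.

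Let $Y$ be one edge $sa$, with $\phi(s)=0$ and $\phi(a)=\phi^A$. If $v\in U\cap A$, the path $(v,a,s,u_v)$ is tight, and we take $y_v=s$. If $v\in U\setminus A$, the path $(v,s,a,u_v)$ is tight, and we take $y_v=a$. With parents ordered before children this is a system of routes. Every $\{v,y_v\}$ reaches $sa$, so Lemma 4.4 applies. ∎

**THEOREM 4.6.** *If $H$ is neither complete bipartite nor a pair of disjoint edges, the lower bound of Theorem 2.1 holds with exponent $h$.*

PROOF. We partition $T$ into stable classes so that contracting the classes gives a connected nonbipartite graph. First we obtain an odd closed walk.

- If $H$ has an odd cycle, no identification is needed.
- If a component is bipartite but not complete, identify two nonadjacent nodes from opposite sides.
- Otherwise there are at least two components, all complete bipartite. If one has two nodes on the same side, identify them, one each, with the ends of an edge of another component.
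- In the remaining case $H$ consists of at least three disjoint edges. Close three of them into a triangle.

Attach every unused component by identifying one of its nodes with a node of the walk.

Let $W=T\cup\{o\}$ and $d^*(v,o)=\frac12$ for all $v\in T$. Let two nodes of $T$ have distance 0 if they are in the same class, and 1 otherwise. Apply Lemma 4.1 to any edge $vo$.

For $uv\in H$ the path $(u,o,v)$ is tight, so $d_0(u,o)+d_0(v,o)=1$. If $x$ and $\tilde x$ are in the same class, there are tight paths beginning with $x,\tilde x,o$ and with $\tilde x,x,o$. Hence $d_0(x,o)=d_0(\tilde x,o)$. The odd closed walk and connectivity now give $d_0(v,o)=\frac12$ for every $v$.

Take $U=T$ and $y_v=o$. Let the ends of each edge of a maximal matching of $H$ be mates, and put them first in the ordering. For any other $v$, let $u_v$ be a neighbor, which is necessarily matched. Corollary 4.3 applies. ∎

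**THEOREM 4.7.** *If some node of $H$ lies in three anticliques, parts (ii) and (iii) of Theorem 2.2 hold with exponent $h$.*

PROOF. Let $A,B,C$ be distinct anticliques with a common node. Let $Y$ be the complete bipartite graph with sides $\{s,t\}$ and $\{a,b,c\}$. Put $\phi(s)=0$, $\phi(a)=\phi^A$, $\phi(b)=\phi^B$ and $\phi(c)=\phi^C$. Put

$$\phi_v(t)=\begin{cases}-2,& v\in A\cap B\cap C,\\ +2,& v\notin A\cup B\cup C,\\ 0,&\text{otherwise.}\end{cases}$$

A neighbor of a node of $A\cap B\cap C$ lies outside $A\cup B\cup C$, so $\phi(t)\in P$. The other conditions of the construction are immediate.

1. The following paths are tight.

- (i) If $v\in A\cap B\cap C$ and $u$ is a neighbor of $v$, then $(v,t,x,s,u)$ is tight for each $x\in\{a,b,c\}$.
- (ii) If $v\in A\setminus B$, then $v$ has a neighbor $u\in B$, by the maximality of $B$. Both $(v,a,s,b,u)$ and $(v,a,t,b,u)$ are tight. The same holds for any ordered pair of the three anticliques.
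- (iii) If $v\notin A\cup B\cup C$, then $v$ has a neighbor $u\in A$, and $(v,s,a,u)$ is tight.

2. By (i) and (ii), every two-edge path of $Y$ lies on a tight path. So for distinct $x,x'\in\{a,b,c\}$, the pairs $(s,x)$ and $(x',t)$ control each other. Following the cycle

$$sa,\ bt,\ sc,\ at,\ sb,\ ct,\ sa,$$

we see that every edge of $Y$ reaches $sa$.

3. Call an edge of $H$ *double* if its ends are joined by a path of type (i) or (ii). Every node of $A\cup B\cup C$ is on a double edge. Take a maximal matching of double edges. Make the ends of each of its edges mates, and let their common $y_v$ be the middle node of such a path.

An unmatched node $v\in A\cup B\cup C$ has a double edge to a matched node $u_v$. Again let $y_v$ be the middle node of the path. For an unmatched $v\notin A\cup B\cup C$, use a path of type (iii), with $y_v=a$ and $u_v\in A$.

Order the matched nodes first, then the rest of $A\cup B\cup C$, then the remaining nodes. This is a system of routes with $U=T$. In every case the chosen tight path begins $v,y,y_v$ with $yy_v$ an edge of $Y$, so $(v,y_v)$ controls $(y,y_v)$. By step 2, every $\{v,y_v\}$ reaches $sa$, and Lemma 4.4 applies. ∎

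Corollary 3.3 and Theorems 4.5–4.7 prove Theorems 2.1 and 2.2.

## 5. Two commodities with distinct cut capacities

In this section $V=N$. As in Hassin (1988), a problem consists of two pairs of nodes, which may overlap or coincide. By Hu's theorem its value is the least capacity of a cut separating both pairs. Let $M$ be the number of distinct values.

Hassin proved $M\le\binom n2$ and conjectured equality whenever distinct cuts have distinct capacities. The next theorem refutes this already for $n=5$, where it gives $M\le9$.

**THEOREM 5.1.** *For every odd $n\ge5$ there is a connected network with distinct cut capacities and $M\le3(n^2-1)/8$.*

PROOF. Let $n=2m+1$, and take triangles $\{o,a_i,b_i\}$ for $i=1,\dots,m$. Give $oa_i$ and $ob_i$ capacity $2m$, and give $a_ib_i$ capacity $3m-2$. Add unit edges $a_ia_j$ and $b_ib_j$ for $i\ne j$. Describe a cut by its side not containing $o$.

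Triangle $i$ has three *types* of cut: $\{a_i\}$, $\{b_i\}$ and $\{a_i,b_i\}$. With $\Lambda=6m-3$, their capacities are $\Lambda$, $\Lambda$ and $\Lambda+1$. The union of cuts from two triangles has capacity $2\Lambda-2$ if the types agree, and at least $2\Lambda-1$ otherwise. A cut meeting three triangles has capacity at least $12m>2\Lambda$.

If a pair is separated by some cut of triangle $i$, it is separated by two of the three types. Consider two pairs. If one triangle has a cut separating each of them, then one of its cuts separates both. Otherwise choose a triangle for each pair. Some type works in both triangles, and the union of the two cuts of that type separates both pairs.

Thus every optimal cut is a cut of one triangle or a union of two cuts of the same type. There are $3m+3\binom m2=3(n^2-1)/8$ such cuts. Finally add $2^{-1},2^{-2},\dots$ to the capacities of the $\binom n2$ pairs. All cut capacities become distinct, and no new cut becomes optimal. ∎

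The conjecture is nevertheless correct to within a factor $2+o(1)$.

**THEOREM 5.2.** *Every connected network with distinct cut capacities has $M\ge(n-1)^2/4$.*

PROOF. Write $w(X)$ for the capacity of a cut $X$, and $\lambda(e)$ for the least capacity of a cut separating the pair $e$. Let $0<\lambda_1\le\dots\le\lambda_{n-1}$ be the edge values of a Gomory–Hu tree.

1. Fix a pair $e=\{s,t\}$. Scan the sets containing $s$ but not $t$ in order of increasing capacity. Maintain the partition of $N$ into classes of nodes not yet separated. A set that splits a class is optimal for a problem containing $e$.

No set $X$ splits two classes. If it did, an earlier set $Z$ would contain one of them and miss the other. Both $X\cap Z$ and $X\cup Z$ would then split a class, so neither would be earlier than $X$. This gives $w(X\cap Z)+w(X\cup Z)\ge2w(X)>w(X)+w(Z)$, contrary to submodularity. Hence exactly $n-1$ sets split a class. Call them $X_1,\dots,X_{n-1}$, in order.

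For any pair $f$, take minimum cuts for $e$ and for $f$. One of them, or their symmetric difference, separates both pairs and has capacity at most $\lambda(e)+\lambda(f)$. So once the sets of capacity at most $\lambda(e)+\lambda_j$ have been scanned, every pair $f$ with $\lambda(f)\le\lambda_j$ is separated. There are then at least $j+1$ classes, and therefore

$$w(X_j)\le\lambda(e)+\lambda_j .$$

2. For each optimal cut $X$, the numbers $w_e/w(X)$ sum to 1 over the edges $e$ of the cut. Summing over all optimal cuts and using step 1 gives

$$M\ \ge\ \sum_e\sum_{j=1}^{n-1}\frac{w_e}{\lambda(e)+\lambda_j}.\tag{5.1}$$

3. Root the tree, and delete its edges of value at most $\theta$. Each component other than that of the root has cut capacity at least the value of its parent edge. Every network edge between different components has $\lambda(e)\le\theta$ and meets two components. Thus

$$\sum_{\lambda(e)\le\theta}w_e\ \ge\ \frac12\sum_{\lambda_i\le\theta}\lambda_i .$$

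Multiply by $(\theta+\lambda_j)^{-2}$, integrate over $\theta\ge0$, and substitute in (5.1). We obtain

$$M\ \ge\ \frac12\sum_{i,j}\frac{\lambda_i}{\lambda_i+\lambda_j}\ =\ \frac{(n-1)^2}4 .\qquad∎$$

## 6. Concluding remarks

For $k\ge3$ pairs, minimum multicuts have $O(n^k)$ values (Chitnis, Kamma and Krauthgamer 2016). Theorem 2.1 shows that their linear relaxations can have $\Omega(n^{2k})$.

Nonterminal nodes cannot be avoided in the lower bounds of Theorem 2.2 when $\beta>2$, since a network on $n$ nodes is itself a representation by $O(n^2)$ numbers. Our lower bounds concern exact values. The values in the constructions differ by small relative amounts, and we claim nothing about approximation within a fixed factor.

Two questions remain. By Theorems 5.1 and 5.2, the least ratio $M/\binom n2$ among connected networks with distinct cut capacities has lower limit between $\frac12$ and $\frac34$; we have not determined it. We also do not know the exponents when the commodities carry arbitrary weights in the objective.
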